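# On Confidence Sets of Nonrandom Volume in Convex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

Consider a random convex function $g(s)=Z's+h(s)$ on $\mathbb R^d$, where $h$ is nonrandom, lower semicontinuous and finite on some open set, and the support of $Z$ is $\mathbb R^d$. If for a single $\gamma>0$ the confidence set $\{g\le\inf g+\gamma\}$ has a nonrandom, finite, positive volume, then $h$ is quadratic. No smoothness is assumed. The underlying result is a Jörgens–Calabi–Pogorelov theorem in which the Hessian determinant is replaced by the volume of a section of one fixed height. As an application, suppose the standardized canonical statistics of a sequence of full exponential families converge in law to a limit with support $\mathbb R^d$. If the rescaled likelihood regions at one level have volumes converging in probability to a positive constant, then that limit is normal and the maximum likelihood estimate is asymptotically normal.

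AMS 2020 *subject classifications.* Primary 62F12; secondary 35J96, 52A41, 62E10.

*Key words and phrases.* Convexity, epiconvergence, level set, exponential family, Monge–Ampère equation, Laplace approximation.

**1. Introduction.** Limit theorems for minimizers of random convex functions were given by Pollard (1991), Hjort and Pollard (1993) and Geyer (1996), among others. Geyer also proved convergence in law of the confidence sets

$$A_\gamma(g)=\{\,s\in\mathbb R^d: g(s)\le \inf g+\gamma\,\},\qquad \gamma>0, \tag{1.1}$$

a subject taken further by Ferger (2021). In most applications the limiting objective function has the form

$$g(s)=Z's+h(s) \tag{1.2}$$

of Geyer's Lemma 3.3, with $Z$ random and $h$ nonrandom. In the regular case $h(s)=\frac12s'Ks$, the set (1.1) is an ellipsoid whose position is random but whose volume is not. For the median with a zero or infinite density, $h$ is a multiple of $|s|^{\alpha+2}$ with $\alpha\neq0$, and the length of (1.1) is random too.

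This paper asks whether a nonrandom volume identifies the regular case. A confidence set is reported at one level, so we assume something about one value of $\gamma$ only.

The answer is yes, in every dimension, provided the support of $Z$ is $\mathbb R^d$. If the volume of $A_\gamma(g)$ is almost surely a finite positive constant, then $h$ is a quadratic polynomial. The same holds for a weighted average of the volumes over $\gamma$, under a moment condition on the weights. One such average is the ratio of the integrated likelihood to the maximized likelihood. The support condition cannot be dropped (Example 3).

The closest earlier results use all small $\gamma$ at once. If $h$ is smooth with positive definite Hessian and the volume is nonrandom for every small $\gamma$, then letting $\gamma\to0$ shows that $\det\nabla^2h$ is constant. The theorem of Jörgens (1954), Calabi (1958) and Pogorelov (1972) then applies. Kim and Kim (2012, 2013) characterize elliptic paraboloids in this way. The same theorem characterizes the normal family by its generalized variance (see Kokonendji and Masmoudi, 2006). With $\gamma$ fixed there is no differential equation to start from. Caffarelli and Silvestre (2016) raised a Liouville question for another nonlocal Monge–Ampère operator, defined by rearranging an integral kernel; that operator is not treated here.

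Section 2 gives the nonstochastic theorem, with the longer proofs deferred to the appendix. Section 3 treats random convex functions and sequences of them. Section 4 gives a converse to Geyer's theorem on exponential families. Examples are in Section 5.

**2. Level Sets of Nonstochastic Convex Functions.** Let $\Gamma$ be the set of lower semicontinuous convex functions $g:\mathbb R^d\to(-\infty,+\infty]$ whose effective domain $\operatorname{dom}g$ has nonempty interior. Write $g^*$ for the convex conjugate, $B(p,r)$ for a closed ball, $\omega_d$ for the volume of $B(0,1)$, and $Q_0(y)=\frac12|y|^2$. A linear map is *unimodular* if its determinant is $\pm1$. Epiconvergence is written $g_n\xrightarrow{e}g$.

We use four known results. In the first three, all functions are lower semicontinuous and convex.

(F1) The extended-real-valued functions of this kind form a compact metrizable space under epiconvergence (Geyer, 1996, Section 2).

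(F2) For $g\in\Gamma$, the following are equivalent: $g_n\xrightarrow{e}g$; $g_n\to g$ pointwise on a dense set; $g_n\to g$ uniformly on compact sets that miss the boundary of $\operatorname{dom}g$ (Rockafellar and Wets, 1998, Theorem 7.17).

(F3) If $g_n\xrightarrow{e}g$ and $g\in\Gamma$ has bounded level sets, then $\inf g_n\to\inf g$, and for each real $\alpha$ the sets $\{g_n\le\alpha\}$ eventually lie in a fixed ball (Geyer, 1996, Proposition 2.4 and its proof).

(F4) Let $w:\mathbb R^d\to\mathbb R$ be convex and $0<\lambda<\infty$. Suppose that every quadratic polynomial $P$ with positive definite Hessian $H$ has $\det H\ge\lambda$ if $w-P$ has a local maximum, and $\det H\le\lambda$ if $w-P$ has a local minimum. Then $w$ is a quadratic polynomial with Hessian determinant $\lambda$. This is the Jörgens–Calabi–Pogorelov theorem for viscosity solutions (Caffarelli and Li, 2003, Theorem 1.1). It is elementary for $d=1$.

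Throughout, $m$ is a nonzero measure on $(0,\infty)$ with

$$\int(1+\gamma)^{d+1}\,m(d\gamma)<\infty, \tag{2.1}$$

and for $g\in\Gamma$

$$V(g)=\int\operatorname{vol}A_\gamma(g)\,m(d\gamma). \tag{2.2}$$

The main case is a point mass, for which $V(g)$ is the volume of one confidence set. If $\inf g=-\infty$, the sets $A_\gamma(g)$ are empty. Otherwise they have nonempty interior. If $t$ minimizes $g$, convexity gives

$$A_\gamma(g)-t\subset(\gamma/\beta)\bigl(A_\beta(g)-t\bigr),\qquad 0<\beta\le\gamma. \tag{2.3}$$

THEOREM 2.1. *Suppose $h\in\Gamma$ and $0<c<\infty$, and write $h_p(s)=h(s)-p's$. If $V(h_p)=c$ for all $p$ in a dense subset of $\operatorname{dom}h^*$, then*

$$h(s)=a+b's+\tfrac12s'Ks \tag{2.4}$$

*for some real $a$, vector $b$ and positive definite matrix $K$.*

Conversely, (2.4) gives $V(h_p)=\omega_d(\det K)^{-1/2}\int(2\gamma)^{d/2}m(d\gamma)$ for every $p$. The theorem follows from five propositions, proved in the appendix. The first concerns continuity of $V$.

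PROPOSITION 2.2. *Let $g_n$ and $g$ belong to $\Gamma$.*

(a) *If $g_n\xrightarrow{e}g$ and $\inf g_n\to\inf g>-\infty$, then $V(g)\le\liminf V(g_n)$.*

(b) *If $g_n\xrightarrow{e}g$ and $g$ has bounded level sets, then $V(g_n)\to V(g)$.*

(c) *If the sets $A_1(g_n)$ eventually lie in a fixed ball and $\liminf V(g_n)>0$, then a subsequence of $g_n-\inf g_n$ epiconverges to a function in $\Gamma$ with bounded level sets.*

The other four concern the conjugate $u=h^*$. For $p\in\operatorname{dom}u$ and $\gamma=r^2/2$, the set $A_\gamma(h_p)$ is the approximate subdifferential

$$A_u(p,r)=\{\,s: u(y)\ge u(p)+s'(y-p)-r^2/2\ \text{ for all }y\,\}.$$

Let $\mu$ be the image of $m$ under $\gamma\mapsto\sqrt{2\gamma}$. In proving the theorem we may multiply $m$ by a constant, and so assume $\omega_d\int r^d\mu(dr)=1$. Put

$$Wu(p)=\int\operatorname{vol}A_u(p,r)\,\mu(dr).$$

A quadratic with positive definite Hessian $H$ has $W=\sqrt{\det H}$. Adding an affine function to $u$ leaves $Wu$ unchanged, and $W(u\circ L)=|\det L|\,(Wu)\circ L$ for invertible linear $L$. Call $u$ a *solution* if $u,u^*\in\Gamma$ and

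$$Wu=1\ \text{ on }\operatorname{int}\operatorname{dom}u,\qquad Wu\le1\ \text{ on }\operatorname{dom}u. \tag{2.5}$$

For a quadratic polynomial $P$ with positive definite Hessian $H$, write

$$E_P(p,\rho)=\{\,y:(y-p)'H(y-p)\le\rho^2\,\}.$$

Call $u$ a *coarse solution at scale* $\varepsilon>0$ if $u,u^*\in\Gamma$ and, for every such $P$, every $p\in\operatorname{dom}u$ and every $\rho\ge\varepsilon$,

$$\det H\ge1-(\varepsilon/\rho)^2\quad\text{if $p$ maximizes $u-P$ over }E_P(p,\rho), \tag{2.6a}$$

$$\det H\le1+(\varepsilon/\rho)^2\quad\text{if $p$ minimizes $u-P$ over }E_P(p,\rho). \tag{2.6b}$$

Both notions are preserved by translations, unimodular maps and addition of affine functions. If $u$ is a coarse solution at scale $\varepsilon$, then $R^{-2}u(R\,\cdot)$ is one at scale $\varepsilon/R$.

PROPOSITION 2.3. *Every solution is a coarse solution at some scale.*

PROPOSITION 2.4. *Suppose $u_n$ are coarse solutions at scales $\varepsilon_n\to0$ and $0\in\operatorname{int}\operatorname{dom}u_n$. Then along a subsequence there are unimodular maps $U_n$ and affine functions $\ell_n$ such that $u_n\circ U_n-\ell_n\to Q_0$ uniformly on compact sets.*

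Let $\mathcal Q$ be the set of quadratic polynomials whose Hessian is positive definite with determinant one.

PROPOSITION 2.5. *A coarse solution $u$ is finite everywhere, and $u=Q+\varphi$, where $Q\in\mathcal Q$ and, for some constant $C$,*

$$|\varphi(x)-\varphi(y)|\le C(1+|x-y|)^{1/2},\qquad x,y\in\mathbb R^d. \tag{2.7}$$

PROPOSITION 2.6. *If $Q_0+\varphi$ is a solution and (2.7) holds, then $\varphi$ is constant.*

PROOF OF THEOREM 2.1. The level sets of $h_p$ are bounded exactly when $p\in\operatorname{int}\operatorname{dom}u$ (Rockafellar, 1970, Corollary 14.2.2). A convex set with nonempty interior and finite volume is bounded, so every $p$ with $V(h_p)=c$ is such a point. In particular $u\in\Gamma$. By Proposition 2.2(b), $Wu=c$ throughout $\operatorname{int}\operatorname{dom}u$.

Any other point of $\operatorname{dom}u$ can be approached along a segment from the interior, and $u$ is continuous on that segment (Rockafellar, 1970, Corollary 7.5.1). Hence $Wu\le c$ there by Proposition 2.2(a). After a dilation of the argument, $u$ is a solution. Propositions 2.3, 2.5 and 2.6 show that $u$ is quadratic with positive definite Hessian, and so is $h=u^*$. □

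**3. Level Sets of Stochastic Convex Functions.** The answer to the question of the introduction is now immediate.

THEOREM 3.1. *Suppose $g$ is given by (1.2), where $h\in\Gamma$ is nonrandom and the support of $-Z$ contains $\operatorname{dom}h^*$, as it does when $Z$ has support $\mathbb R^d$. Then $V(g)$ is almost surely a finite positive constant if and only if $h$ has the form (2.4).*

PROOF. Suppose $V(g)=c$ almost surely. The set $\{p:V(h_p)=c\}$ lies in $\operatorname{dom}h^*$ and contains $-Z$ almost surely, so it is dense in $\operatorname{dom}h^*$. Apply Theorem 2.1. The converse was noted after that theorem. □

For sequences, convergence of the nonrandom part need not be assumed. Approximate minimizing sequences are understood as in Geyer (1996, equation 2.3); exact minimizers are a special case.

THEOREM 3.2. *Suppose $g_n$ are random and $h_n$ nonrandom elements of $\Gamma$, and for each $s$ in a countable dense set $D$*

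$$g_n(s)=Z_n's+h_n(s)+R_n(s),$$

*where the real random variables $R_n(s)$ tend to zero in probability. Suppose $Z_n\xrightarrow{\mathcal L}Z$, the support of $Z$ is $\mathbb R^d$, the sets $A_1(g_n)$ are bounded in probability, and $V(g_n)\xrightarrow{P}c$ with $0<c<\infty$.*

*Then every subsequence has a further subsequence along which*

$$h_n(s)-h_n(0)\to b's+\tfrac12s'Ks$$

*uniformly on compact sets, for some vector $b$ and positive definite $K$. Along it, any approximate minimizing sequence for $g_n$ converges in law to $-K^{-1}(Z+b)$.*

PROOF. Let $\rho_n$ be the radius of the smallest ball about the origin containing $A_1(g_n)$. By (F1), the sequence $(Z_n,g_n,R_n|D,\rho_n,V(g_n))$ is tight, the last two coordinates being taken in $[0,\infty]$. By the Prohorov and Skorohod theorems we may pass to a subsequence and assume that, outside a null set, $Z_n\to Z$, $R_n\to0$ on $D$, $V(g_n)\to c$, and $\rho_n$ has a finite limit.

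Fix one outcome $\omega_0$ outside the null set and put $a_n=\inf g_n(\omega_0)$. By Proposition 2.2(c), along a further subsequence $g_n(\omega_0)-a_n$ has an epilimit in $\Gamma$. Write this limit as $Z(\omega_0)'s+h(s)$. By (F2), $h_n-a_n\to h$ at the points of $D$ off the boundary of $\operatorname{dom}h$. These points are dense, so $h_n-a_n\xrightarrow{e}h$, and almost surely $g_n-a_n\xrightarrow{e}g$ with $g$ given by (1.2).

At almost every outcome, Proposition 2.2(c) gives a subsequence of $g_n-\inf g_n$ whose epilimit is proper and has bounded level sets. Proper epilimits of two sequences that differ by constants differ by a constant. Thus $g$ has bounded level sets, and $V(g)=c$ by Proposition 2.2(b).

By Theorem 3.1, $h$ has the form (2.4), and (F2) makes the convergence uniform on compact sets. The last assertion follows from Lemmas 3.1 and 3.3 and Theorem 3.2 of Geyer (1996), applied to $g_n-h_n(0)$. □

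Subsequences are unavoidable here, since $c$ determines only $\det K$.

**4. Exponential Families.** For each $n$, consider a full exponential family with canonical statistic $T_n\in\mathbb R^d$ and log likelihood $l_n(\theta)=T_n'\theta-k_n(\theta)$. Suppose the true value $\theta_0$ is interior to $\operatorname{dom}k_n$. For constants $\delta_n>0$, let $Y_n=\delta_n(T_n-ET_n)$ and $M_n(s)=E\exp(s'Y_n)$. Then

$$g_n(s)=l_n(\theta_0)-l_n(\theta_0+\delta_ns)=-Y_n's+\log M_n(s),$$

and $A_\gamma(g_n)$ is the centered and rescaled likelihood region. Theorem 5.1 of Geyer (1996) derives $\delta_n^{-1}(\hat\theta_n-\theta_0)\xrightarrow{\mathcal L}N(0,K^{-1})$ from condition (b) below.

THEOREM 4.1. *Suppose $Y_n\xrightarrow{\mathcal L}Y$ and the support of $Y$ is $\mathbb R^d$. The following are equivalent.*

(a) *$V(g_n)$ converges in probability to a finite positive constant.*

(b) *$M_n(s)\to\exp(\frac12s'Ks)$ for all $s$, for some positive definite $K$.*

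*When they hold, $Y$ is $N(0,K)$ and the rescaled maximum likelihood estimate converges in law to $N(0,K^{-1})$.*

PROOF. That (b) implies (a) follows from the Skorohod theorem, (F2) and Proposition 2.2(b).

Assume (a), and fix $R>1$. Consider the $2d$ open unit balls centered on the coordinate axes at distance $\sqrt d\,(R+1)$ from the origin. By the portmanteau theorem there is $\eta>0$ such that, for large $n$, each contains $Y_n$ with probability at least $\eta$. For every unit vector $v$, one of these balls lies in $\{y:v'y>R\}$. Hence $\log M_n(s)\ge R|s|+\log\eta$. Since $\inf g_n\le0$, we have $A_1(g_n)\subset B(0,1-\log\eta)$ whenever $|Y_n|\le R-1$. So the sets $A_1(g_n)$ are bounded in probability.

By Theorem 3.2, every subsequence has a further subsequence along which $\log M_n(s)\to b's+\frac12s'Ks$. Jensen's inequality gives $\log M_n\ge0$, so $b=0$. By the continuity theorem for moment generating functions, $Y$ is $N(0,K)$. Thus $K$ does not depend on the subsequence, which proves (b). The last assertion is Geyer's Theorem 5.1. □

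For a single regular family, meaning one whose canonical parameter space is open, analyticity replaces the support condition.

THEOREM 4.2. *Suppose the canonical statistic $T$ of a regular full exponential family has a Lebesgue density on $\mathbb R^d$. If for some $\gamma>0$ and $0<c<\infty$ the likelihood region $\{\theta:l(\theta)\ge\sup l-\gamma\}$ for the canonical parameter has volume $c$ with positive probability, then $T$ is normal.*

PROOF. Let $k$ be the cumulant function and $\Omega=\operatorname{int}\operatorname{dom}k^*$. The gradient of $k$ is an analytic diffeomorphism of $\operatorname{dom}k$ onto $\Omega$ (Barndorff-Nielsen, 1978, Chapter 9). Denote its inverse by $\hat\theta$. For $p\in\Omega$, the radial function $\rho(p,v)$ of $A_\gamma(k_p)$ about $\hat\theta(p)$ is the positive root of

$$k\bigl(\hat\theta(p)+\rho v\bigr)-k\bigl(\hat\theta(p)\bigr)-\rho\,p'v=\gamma.$$

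The root exists because the level sets are bounded and $k\to\infty$ at the boundary of its open domain. The derivative in $\rho$ is positive there, so $\rho(p,v)$ is jointly analytic.

Integrating $\rho^d/d$ over the unit sphere shows that $\operatorname{vol}A_\gamma(k_p)$ is analytic on the connected set $\Omega$. It equals $c$ on a subset of positive Lebesgue measure, hence on all of $\Omega$. By Theorem 2.1, $k$ is quadratic. □

**5. Examples.** The first two examples use measures $m$ other than a point mass. The last two show why the hypotheses are there.

*Example 1.* For $m(d\gamma)=e^{-\gamma}d\gamma$, Fubini's theorem gives $V(g)=\int e^{-(g(s)-\inf g)}ds$. Thus, for $h\in\Gamma$, the identity

$$\int e^{p's-h(s)}\,ds=c\,e^{h^*(p)},\qquad p\in\operatorname{dom}h^*,$$

with $0<c<\infty$ forces $h$ to be quadratic. Exactness of related approximations for all values of an asymptotic parameter, which leads to differential equations, is studied by Blæsild and Jensen (1985) and Kontsevich and Odesskii (2023). Here only one value is used. Under the hypotheses of Theorem 4.1, the expansion

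$$\log\int e^{l_n(\theta)}d\theta=\sup l_n+d\log\delta_n+\text{constant}+o_p(1)$$

holds with a nonrandom constant exactly when condition (b) holds.

*Example 2.* Let $m$ be Lebesgue measure on $(0,\gamma]$. Then $V(h_p)$ is the $(d+1)$-dimensional volume of the cap cut from the epigraph of $h$ by the supporting hyperplane of slope $p$, raised by $\gamma$. If for one $\gamma$ these caps have the same finite positive volume for all slopes, the graph of $h$ is an elliptic paraboloid. This is the converse of Archimedes' theorem considered by Kim and Kim (2012, 2013), with one height and no smoothness.

*Example 3.* Let $\Pr(T=x)$ be proportional to $e^{-|x|^2/2}$ on $\mathbb Z^d$. The cumulant function $k$ is $Q_0$ plus a $\mathbb Z^d$-periodic function, and it is not quadratic because $T$ is not normal. For $x\in\mathbb Z^d$,

$$k(\theta)-x'\theta=k(\theta-x)-\tfrac12|x|^2 .$$

So at each level the likelihood regions are translates of one set. The support conditions of Theorems 3.1, 3.2 and 4.1 and the density condition of Theorem 4.2 therefore cannot be omitted.

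*Example 4.* If $g(s)=f(s-X)$, where $X$ is normal and $f\in\Gamma$ has bounded level sets, then $V(g)=V(f)$ is nonrandom whatever $f$ is. It matters that the randomness in (1.2) enters linearly.

**6. Discussion.** Limit theorems for convex objective functions lead from the objective function to the confidence sets. The results here go in the opposite direction, and they need only one number from each set.

The proof adapts several known ideas. Rescaling to a Monge–Ampère equation follows the Liouville theorems of Caffarelli and Li (2003, 2004), and the estimate on sections in Proposition 2.4 is of the kind used by Caffarelli (1990). Proposition 2.5 combines the blow-up method of Simon (1997) with linearization about a quadratic, as in Savin (2007). The comparison in Proposition 2.6 is the doubling of variables of Ishii and Lions (1990), in the form suggested by reflection coupling (Lindvall and Rogers, 1986; Luiro and Parviainen, 2018). These methods apply because approximate subdifferentials are ordered by inclusion at a point where one function touches another.

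We have not classified the discrete examples, and we do not know whether (2.1) can be weakened.

## APPENDIX

The letters $C$ and $c_0$ denote positive constants that may change from line to line.

PROOF OF PROPOSITION 2.2. In (a), $g_n\to g$ off the boundary of $\operatorname{dom}g$ by (F2). The set $\{g=\inf g+\gamma\}$ lies in the boundary of $A_\gamma(g)$. Boundaries of convex sets are null, so the indicator of $A_\gamma(g_n)$ converges almost everywhere to that of $A_\gamma(g)$. Fatou's lemma gives (a).

In (b), by (F3), the infima converge and eventually $A_1(g_n)\subset B(0,M)$. By (2.3),

$$A_\gamma(g_n)\subset B\bigl(0,(1+2\gamma)M\bigr),\qquad\gamma>0, \tag{A.1}$$

and dominated convergence applies.

In (c), the $g_n$ eventually have minimizers, and (2.3) shows that $\operatorname{vol}A_1(g_n)$ is bounded away from zero. By the Blaschke selection theorem, a subsequence of these sets contains a common ball. On that ball $0\le g_n-\inf g_n\le1$, and by (A.1), $g_n(s)-\inf g_n\ge(|s|-M)/2M$ everywhere. An epilimit supplied by (F1) inherits these bounds. □

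PROOF OF PROPOSITION 2.3. We first show that for $r\le\rho/2$,

$$A_u(p,r)\subset A_P(p,r)\ \text{ in case (2.6a)},\qquad A_u(p,r)\supset A_P(p,r)\ \text{ in case (2.6b)}.$$

For these inclusions we may assume $p=0$, $P=Q_0$ and $u(0)=0$, so that $A_P(0,r)=B(0,r)$. In the first case, any $s\in A_u(0,r)$ has $s'z\le u(z)+r^2/2\le r^2$ for $|z|=r$, so $|s|\le r$. In the second, $u(z)\ge|z|^2/2$ for $|z|\le\rho$, and by convexity $u(z)\ge\rho|z|/2$ for $|z|\ge\rho$. Both bounds are at least $r|z|-r^2/2$, as required.

Choose $r_0$ with $\mu[r_0,\infty)>0$, and let $\rho\ge2r_0$. In the first case $p$ is interior to $\operatorname{dom}u$, so $Wu(p)=1$ and $\operatorname{vol}A_u(p,r_0)\le1/\mu[r_0,\infty)$. By (2.3), $\operatorname{vol}A_u(p,r)\le Cr^{2d}$ for $r\ge r_0$. Using (2.1),

$$1\le\sqrt{\det H}+C\int_{r>\rho/2}r^{2d}\mu(dr)\le\sqrt{\det H}+C\rho^{-2}.$$

In the second case,

$$1\ge Wu(p)\ge\sqrt{\det H}\;\omega_d\int_{r\le\rho/2}r^d\mu(dr)\ge\sqrt{\det H}\,(1-C\rho^{-2}).$$

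The constants depend only on $d$ and $\mu$, so (2.6) holds for large enough $\varepsilon$. □

PROOF OF PROPOSITION 2.4. The set $A_{u_n}(0,1)$ is compact with nonempty interior. By John's ellipsoid theorem there are invertible linear maps $L_n$ and affine functions $\ell_n$ such that $w_n=u_n\circ L_n-\ell_n$ satisfies

$$w_n(0)=0,\qquad B(0,1)\subset A_{w_n}(0,1)\subset B(0,d).$$

Then (2.6) holds for $w_n$ with $\det H$ replaced by $\det H/\lambda_n$, where $\lambda_n=(\det L_n)^2$.

The first inclusion gives $w_n(y)\ge|y|-\frac12$. By the second, $w_n^*$ attains its minimum $0$ at some $s_n\in B(0,d)$ and exceeds $\frac12$ outside that ball. Convexity gives $w_n^*(s)\ge|s-s_n|/(4d)-\frac12$, whence $w_n\le1$ on $B(0,1/(4d))$. Along a subsequence, therefore, $\lambda_n\to\lambda\in[0,\infty]$ and $w_n\xrightarrow{e}w\in\Gamma$. The limit obeys the same two bounds, and $w(0)=0$.

For a quadratic $P$ with positive definite Hessian $H$, we claim:

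(i) if $w-P$ has a local maximum at $p\in\operatorname{int}\operatorname{dom}w$, then $\det H\ge\lambda$;

(ii) if $w-P$ has a local minimum at $p\in\operatorname{dom}w$, then $\det H\le\lambda$.

Add $\pm\eta|y-p|^2$ to $P$ to make the extremum strict on a small closed ball about $p$. The corresponding extremum of $w_n-P$ on this ball is attained at points $p_n\to p$, by uniform convergence in (i) and by epiconvergence in (ii). Apply (2.6) at $p_n$ with a small fixed $\rho$, let $n\to\infty$, and then let $\eta\to0$.

For large $M$, the maximum of $w-M|y|^2$ over $B(0,1/(8d))$ is interior, so $\lambda<\infty$. The minimum of $w-|y|^2/4$ over $B(0,1)$ is interior, so $\lambda>0$.

Next we show that $w$ is finite everywhere. Let $p_0$ minimize $w$, and put $S_t=A_t(w)$. Fix $t>0$ and choose affine coordinates in which $B(0,1)\subset S_{2t}\subset B(0,d)$. In these coordinates $v=(w-\min w)/2t$ satisfies (i) and (ii) with some $\tilde\lambda$. The maximum of $v-2|y|^2$ over $B(0,\frac34)$ is interior, so $\tilde\lambda\le4^d$.

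Let $p\in S_t$ be at distance $\delta$ from the boundary of $S_{2t}$. There is an affine function $\ell$ with unit gradient such that $\ell\le0$ on $S_{2t}$ and $\ell(p)\ge-\delta$. For $a>10\delta$ put

$$P(y)=\bigl(1+\ell(y)/a\bigr)_+^2+|y|^2/(10d^2),$$

and let $q$ minimize $v-P$ over $S_{2t}$. Comparison with $p$ gives $v(q)-P(q)\le0.5-0.81=-0.31$.

Since $P\le1.1$ on $S_{2t}$, we have $v(q)\le0.79$, whereas $v>1$ outside $S_{2t}$. So $q$ is a local minimum of $v-P$ in $\mathbb R^d$. Since $v\ge0$, we have $P(q)\ge0.31$. So $\ell(q)>-a$, and $P$ is quadratic near $q$. By (ii),

$$2a^{-2}(5d^2)^{1-d}\le4^d.$$

Hence $\delta\ge\delta_0$ for some $\delta_0>0$ depending only on $d$. It follows that $p_0$ is interior to $S_{2t}$ and

$$S_{2t}-p_0\supset\bigl(1+\delta_0/(2d)\bigr)(S_t-p_0).$$

This inclusion does not depend on the coordinates. Iterating it gives $\operatorname{dom}w=\mathbb R^d$.

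By (F4), $w$ is quadratic with a Hessian $H_w$ of determinant $\lambda$. By (F2), $w_n\to w$ uniformly on compact sets. Since $|\det(L_nH_w^{-1/2})|\to1$, we may take $U_n$ to be $L_nH_w^{-1/2}$ times a scalar tending to one, and adjust $\ell_n$. □

LEMMA A.1. *Let $Q$ be a quadratic polynomial with positive definite Hessian $H$. Suppose $|Q-Q_0|\le\eta\le a^2/8$ on $B(p,a)\cap E_Q(p,a)$. Then $\|H-I\|\le8\eta/a^2$ and $|\nabla(Q-Q_0)(p)|\le2\eta/a$.*

PROOF. A second difference along an eigenvector with eigenvalue $\kappa$ gives $|\kappa-1|\min(1,1/\kappa)\le4\eta/a^2\le\frac12$. So $\kappa\le2$, and the first bound follows. Then $B(p,a/2)\subset E_Q(p,a)$, and a central first difference gives the second. □

For a coarse solution $u$, define

$$e_u(p,r)=\inf_{Q\in\mathcal Q}\ \sup_{E_Q(p,r)}|u-Q|,\qquad e(r)=\sup_{p\in\operatorname{int}\operatorname{dom}u}e_u(p,r).$$

LEMMA A.2. *There is a constant $C$ such that $e(r)\le Cr^{1/2}$ for $r\ge1$.*

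PROOF. Proposition 2.4, applied to $r_n^{-2}u(p_n+r_n\,\cdot)$ for arbitrary interior points $p_n$ and $r_n\to\infty$, shows that $e(r)=o(r^2)$. Being nondecreasing, $e$ is finite.

Suppose the lemma is false. Then the finite numbers

$$N_n=\sup_{r\ge1}\frac{e(r)}{r^{1/2}+r^{5/2}/n}$$

tend to infinity. Choose $p_n$ and $r_n\ge1$ with $e_u(p_n,r_n)\ge\frac12N_n(r_n^{1/2}+r_n^{5/2}/n)$, and put $\eta_n=e_u(p_n,r_n)/r_n^2$. Then $\eta_nr_n^2\to\infty$, so $r_n\to\infty$ and $\eta_n\to0$.

Write $\chi(t)=\max(t^{1/2},t^{5/2})$. Compose $r_n^{-2}u(p_n+r_n\,\cdot)$ with a suitable unimodular map and subtract an affine function. This gives a coarse solution $u_n$ at scale $\varepsilon/r_n$ with

$$e_{u_n}(0,1)=\eta_n,\qquad\sup_{B(0,1)}|u_n-Q_0|\le2\eta_n,\qquad e_{u_n}(p,t)\le2\eta_n\chi(t), \tag{A.2}$$

the last for $t\ge1/r_n$ and $p\in\operatorname{int}\operatorname{dom}u_n$.

For fixed $t\ge1$, choose $Q_n\in\mathcal Q$ within $3\eta_n\chi(t)$ of $u_n$ on $E_{Q_n}(0,t)$. Lemma A.1 with $a=1$ gives $Q_n\to Q_0$. Hence $u_n\to Q_0$ uniformly on compact sets.

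Now fix any $p$ and $t>0$, and choose $Q_n\in\mathcal Q$ within $3\eta_n\chi(2t)$ of $u_n$ on $E_{Q_n}(p,2t)$. By Lemma A.1 this ellipsoid eventually contains $B(p,t)$. So $v_n=(u_n-Q_0)/\eta_n$ satisfies

$$\sup_{B(p,t)}|v_n-P_n|\le3\chi(2t) \tag{A.3}$$

for all large $n$ and some polynomials $P_n$ of degree at most two.

Since $|v_n|\le2$ on $B(0,1)$, (A.3) with $p=0$ shows that the $v_n$ are eventually uniformly bounded on each compact set. Cover a compact set by finitely many balls of small radius $t$. On each ball the $P_n$ are bounded, so they converge along a subsequence. Along it, the $v_n$ are eventually within $7\chi(2t)$ of one another. A diagonal argument gives a subsequence converging uniformly on compact sets to a continuous function $v$.

Suppose $v-P$ has a local maximum, where $P$ is quadratic and $\Delta P<0$. We may assume that the maximum is strict. Then $u_n-(Q_0+\eta_nP)$ has nearby maxima over ellipsoids of fixed radius, and (2.6a) gives

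$$1+\eta_n\Delta P+O(\eta_n^2)\ge1-O(r_n^{-2}).$$

This contradicts $\eta_nr_n^2\to\infty$. Local minima with $\Delta P>0$ are excluded in the same way. So $v$ solves Laplace's equation in the viscosity sense and is harmonic.

By (A.3), $v$ is within $O(t^{5/2})$ of a quadratic on $B(0,t)$ as $t\to\infty$. A harmonic function equals its convolution with a radial mollifier of radius $t/2$. Differentiating that convolution three times bounds the third derivatives of $v$ on $B(0,t/2)$ by $O(t^{-1/2})$. Thus $v$ is a harmonic polynomial of degree at most two.

The Hessian of $Q_0+\eta_nv$ now has determinant $1+O(\eta_n^2)$. Multiplying this polynomial by a factor $1+O(\eta_n^2)$ gives an element of $\mathcal Q$ within $o(\eta_n)$ of $u_n$ on $B(0,2)$. This contradicts the first relation in (A.2). □

PROOF OF PROPOSITION 2.5. Fix $p\in\operatorname{int}\operatorname{dom}u$. No constant below depends on $p$. For $j\ge1$, Lemma A.2 gives $P_j\in\mathcal Q$, with Hessian $H_j$, such that $|u-P_j|\le C2^{j/2}$ on $E_{P_j}(p,2^j)$. Apply Lemma A.1 to $P_{j+1}$, after normalizing $P_j$ to $Q_0$. For $j$ at least some $j_0$ independent of $p$,

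$$(1-C2^{-3j/2})H_j\le H_{j+1}\le(1+C2^{-3j/2})H_j,\qquad|H_j^{-1/2}\nabla(P_{j+1}-P_j)(p)|\le C2^{-j/2}.$$

So $P_j-P_j(p)$ converges to some $Q^p\in\mathcal Q$ with Hessian $H$. After increasing $j_0$, we have $H/2\le H_j\le2H$ for $j\ge j_0$.

If $j\ge j_0$ and $|H^{1/2}(y-p)|\le2^{j-1}$, then $y\in E_{P_j}(p,2^j)$, and summing the bounds above gives $|P_j(y)-P_j(p)-Q^p(y)|\le C2^{j/2}$. Taking the least such $j$,

$$|u(y)-u(p)-Q^p(y)|\le C\bigl(1+|H^{1/2}(y-p)|\bigr)^{1/2},\qquad y\in\mathbb R^d.$$

Thus $u$ is finite everywhere. The difference of any two of the $Q^p$ is a polynomial of growth $O(|y|^{1/2})$, hence a constant. Any one of them serves as $Q$. □

PROOF OF PROPOSITION 2.6. Put $u=Q_0+\varphi$ and $\psi(z)=\varphi(p+z)-\varphi(p)$. The convex functions $Q_0+\psi$ are bounded on $B(0,2)$ uniformly in $p$. So $\varphi$ is Lipschitz on $\mathbb R^d$, with constant $L$, say.

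By the formula for the support function of an approximate subdifferential (Rockafellar, 1970, Section 23), the set $A_u(p,r)-p$ has support function

$$\sigma(v)=\inf_{t>0}\left\{\frac t2+\frac{r^2}{2t}+\frac{\psi(tv)}t\right\},\qquad|v|=1. \tag{A.4}$$

Comparison with $t=r$ shows that this set lies in $B(0,r+L)$ and that the infimum is attained with

$$r^2/(2r+4L)\le t\le2r+4L. \tag{A.5}$$

*The case $d\ge2$.* Let $\mathcal F$ be the set of locally uniform limits of sequences $\varphi(p_n+\cdot)-\varphi(p_n)$. Every such sequence has a convergent subsequence. By (A.4) and (A.5), the support functions converge along it. Dominated convergence then gives $W(Q_0+f)\equiv1$ for $f\in\mathcal F$.

Fix $0<\delta\le1$. By (2.7),

$$N_\delta=\sup_{x,y}\bigl\{\varphi(x)-\varphi(y)-\delta|x-y|^{3/4}\bigr\}$$

is finite and is approached with $x-y$ bounded. Hence for some $f\in\mathcal F$ the corresponding supremum equals $N_\delta$ and is attained at a pair $x,y$. We show that $\rho=|x-y|$ is bounded by a constant $\rho_0$ independent of $\delta$.

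Assume $\rho\ge1$. Put $\nu=(x-y)/\rho$, and let $Jz=z-2(\nu'z)\nu$ be the reflection in $\nu^\perp$. Define

$$\begin{aligned}
\psi_1(z)&=f(x+Jz)-f(x)+\tfrac32\delta\rho^{-1/4}\nu'z,\\
\psi_2(z)&=f(y+z)-f(y),\\
\beta(a)&=|\rho-2a|^{3/4}-\rho^{3/4}+\tfrac32\rho^{-1/4}a.
\end{aligned}$$

Comparing the pair $(x,y)$ with $(x+Jz,y+z)$ gives $\psi_1(z)\le\psi_2(z)+\delta\beta(\nu'z)$. Concavity of the power $3/4$ and Taylor's theorem give

$$\beta(a)\le3|a|\ \text{ for all }a,\qquad\beta(a)\le-\tfrac15\rho^{-5/4}a^2\ \text{ for }|a|\le\rho/4. \tag{A.6}$$

Let $G_i(r)$ be the convex set whose support function $\sigma_i$ is (A.4) with $\psi_i$ in place of $\psi$. These sets are congruent to $A_{Q_0+f}(x,r)$ and $A_{Q_0+f}(y,r)$, so

$$\int\operatorname{vol}G_1(r)\,\mu(dr)=\int\operatorname{vol}G_2(r)\,\mu(dr)=1. \tag{A.7}$$

If $t$ attains the infimum for $\sigma_2(v)$, then

$$\sigma_1(v)\le\sigma_2(v)+\delta\beta(t\nu'v)/t. \tag{A.8}$$

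The first bound in (A.6) gives $G_1\subset G_2+B(0,3\delta)$. By Steiner's formula, for all $r$,

$$\operatorname{vol}G_1(r)-\operatorname{vol}G_2(r)\le C\delta(1+r)^{d-1}. \tag{A.9}$$

Choose $0<r_1<r_2$ so that the integral of $\omega_d(r+L)^d$ against $\mu$ outside $[r_1,r_2]$ is at most $\frac12$. By (A.7) and the Cauchy–Schwarz inequality,

$$\int_{[r_1,r_2]}\bigl(\operatorname{vol}G_2(r)\bigr)^2\mu(dr)\ge c_0. \tag{A.10}$$

Suppose also that $\rho\ge\max(32L,16r_2)$. For $r\le\rho/16$, (A.5) gives $t\le\rho/4$, so $G_1(r)\subset G_2(r)$ by (A.6) and (A.8). For $r\in[r_1,r_2]$ we have, more precisely,

$$\sigma_1(v)\le\sigma_2(v)-c_0\delta\rho^{-5/4}(\nu'v)^2.$$

For such $r$, let $S$ be the surface area measure of $G_2(r)$. Monotonicity of mixed volumes (Schneider, 2014, Section 5.1) gives

$$\operatorname{vol}G_1\le\frac1d\int\sigma_1\,dS\le\operatorname{vol}G_2-c_0\delta\rho^{-5/4}\int(\nu'v)^2S(dv).$$

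The integral $\int|\nu'v|\,S(dv)$ is twice the area of the projection of $G_2$ on $\nu^\perp$, so it is at least $\operatorname{vol}G_2/(r_2+L)$. The total mass of $S$ is at most the surface area of $B(0,r_2+L)$. By the Cauchy–Schwarz inequality,

$$\int(\nu'v)^2S(dv)\ge c_0(\operatorname{vol}G_2)^2.$$

Integrate over $r$, using (A.7), (A.9), (A.10) and (2.1):

$$0\le-c_0\delta\rho^{-5/4}+C\delta\int_{r>\rho/16}(1+r)^{d-1}\mu(dr)\le\delta\bigl(-c_0\rho^{-5/4}+C\rho^{-2}\bigr).$$

The constants depend only on $d$, $\mu$ and $L$. Hence $\rho\le\rho_0$, as claimed.

Put $M=\sup\{\varphi(x)-\varphi(y):|x-y|\le\rho_0\}$, which is finite. We have shown that $N_\delta\le M$. Letting $\delta\to0$ gives $\varphi(x)-\varphi(y)\le M$ for all $x$ and $y$. Since $M$ is approached by pairs at bounded distance, some $f\in\mathcal F$ attains its supremum and has $\sup f-\inf f=M$.

At any maximizer $x$ of this $f$, (A.4) with $\psi=f(x+\cdot)-f(x)$ gives

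$$\sigma(v)\le r+\psi(rv)/r\le r.$$

So $A_{Q_0+f}(x,r)-x\subset B(0,r)$. The volumes of both sets integrate to one against $\mu$, so the sets are equal for $\mu$-almost every $r$. For these $r$, and by continuity for all $r>0$ in the support of $\mu$, $\psi$ vanishes on the sphere of radius $r$.

Fix one $r>0$ in that support. The set of maximizers of $f$ is closed under steps of length $r$. When $d\ge2$, finitely many such steps join any two points. Thus $f$ is constant, $M=0$, and $\varphi$ is constant.

*The case $d=1$.* Taking $t=r$ in (A.4) for $v=\pm1$ shows that

$$F(p,r)=2r+\frac{\varphi(p+r)+\varphi(p-r)-2\varphi(p)}r-\operatorname{vol}A_u(p,r)$$

is nonnegative. It vanishes only if $t=r$ attains both infima. Since $\int2r\,\mu(dr)=1=Wu(p)$,

$$\int F(p,r)\,\mu(dr)=\int\frac{\varphi(p+r)+\varphi(p-r)-2\varphi(p)}r\,\mu(dr).$$

Let $\zeta\ge0$ be smooth, compactly supported and equal to one on $[-1,1]$. Multiply by $\zeta(p/R)$ with $R\ge1$, integrate over $p$, and move the second difference onto $\zeta$. By (2.7), the right side is then at most

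$$C\int rR^{-1}(R+r)^{1/2}\mu(dr),$$

which tends to zero as $R\to\infty$. Hence for some $r>0$, $F(p,r)=0$ for almost all $p$.

Write $\dot\varphi$ for the derivative of $\varphi$, which exists almost everywhere. Differentiate in (A.4) at $t=r$, first with base point $p$ and $v=1$, then with base point $p+r$ and $v=-1$. For almost every $p$,

$$r\dot\varphi(p+r)=\varphi(p+r)-\varphi(p)=r\dot\varphi(p).$$

The middle term is therefore a Lipschitz function of $p$ with zero derivative, so it is constant. Thus $\varphi$ is affine, and by (2.7) it is constant. □
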